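\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\newcommand{\cip}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\var}{\operatorname{var}}

\title{Simultaneous and Minimax Inference for Joint QoL--Survival Curves under Truncation by Death}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\sc Summary}
\noindent
When quality of life (QoL) is truncated by death, a treatment can be described by the probability of being alive at time $t$ with a score above $y$. Martinussen, Holst, Pipper and Andersen proved asymptotic normality of a debiased estimator at a single $(t,y)$ and left inference for curves open. We give simultaneous inference in $t$ and $y$, with an estimator whose asymptotic variance is never larger than theirs. It is strictly smaller whenever the score at the time of censoring is prognostic. The estimator uses their nuisance functions and the usual product rate. Unlike efficient multistate estimators, it needs no model and no convergence rate for the dynamics of the score. We then find the exact asymptotic minimax risk when only the accuracies of the nuisance fits are known. If the dynamics are learnt slowly, our variance is the smallest possible, although it can exceed the semiparametric efficiency bound. As they are learnt faster, the minimax risk falls to that bound along the risk curve of the bounded normal mean problem.

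\section{Introduction}

A QoL score exists only while the patient is alive. Martinussen et al.\ (2026), henceforth MHPA, therefore report the survival probability together with the probability of being alive with a score above $y$ at a landmark time $t$. Their main result, Theorem 4.1, gives asymptotic normality of a cross-fitted one-step estimator at fixed $(t,y)$, provided that five products of nuisance errors are negligible. They pose inference for the curves obtained by varying $y$ or $t$ as an open question. Following the score over time also raises a second question. A censored patient has then left a record of earlier scores, which their estimator ignores. How much of this information can be recovered when the nuisance functions are estimated by machine learning?

Earlier work can be divided into three groups. The first uses baseline covariates only. Besides MHPA it includes Westling et al.\ (2024), who give confidence bands for survival curves. The second uses intermediate information when censoring is independent of the covariates. Examples are the augmented estimators of Lu and Tsiatis (2008) and the Aalen--Johansen estimator, which is valid without the Markov property (Datta and Satten, 2001) and is studied as an augmented estimator by Mao (2026). The third builds on the influence functions of Robins and Rotnitzky (1992), which involve a prediction of the outcome from the patient's history; see Munch et al.\ (2023), Sandqvist (2024) and Maltzahn et al.\ (2026). Closest to our setting are Mukhin et al.\ (2026) and Du et al.\ (2026). They quantify the gain from an intermediate event and attain it when the errors of the transition hazards and of the censoring model have a negligible product. The remainder of Du et al.\ involves the prediction error only through its mean given the baseline covariates. Our construction relies on the same fact.

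We show that this mean can be controlled with the cross-sectional distribution of the score, which MHPA already estimate, so that no transition model is needed. Theorem~\ref{thm:main} strengthens their theorem to weak convergence over $(t,y)$, with valid bands and a smaller variance. Theorem~\ref{thm:minimax} gives the exact minimax risk, for piecewise constant scores with arbitrary serial dependence and a death rate bounded away from zero. It shows that the current score is all that can be used without further knowledge. Whenever the earlier history carries more information, a product-rate condition on the dynamics is necessary for semiparametric efficiency. The reason is truncation by death itself (Lemma~\ref{lem:death}).

Several tools are borrowed. Regression on censoring martingale integrals is used by Lu and Tsiatis (2008). Young and Shah (2024) optimize variance over a robust subclass of influence functions in partially linear models. The minimax formulation is that of Balakrishnan et al.\ (2023) and Jin and Syrgkanis (2024), and mixtures over fine covariate cells go back at least to Robins and Ritov (1997). Bickel (1984) links the choice between a robust and a possibly biased estimator to normal mean problems. All proofs are in the Supplementary Material.

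\section{Describing survival and QoL jointly over time}

\subsection{Preliminaries}
Let $A$ be the treatment indicator, $L\in\mathbb R^d$ the baseline covariates, $T>0$ the time of death, $C>0$ the censoring time and $\tau$ the end of follow-up. Let $\bar X(r)$ be the record up to and including time $r$ in the absence of censoring, survival status included, and put $X=\bar X(\tau)$. The record takes values in a Borel space, and $\bar X(s)$ is a measurable function of $\{s,\bar X(r)\}$ for $s\le r$. We observe $n$ independent copies of $O$, where $O=\{A,L,C,\bar X(C)\}$ if $C<T\wedge\tau$ and $O=(A,L,X)$ otherwise.

For a patient alive at $r$, the score $Y(r)$ is a real measurable function of $\{r,\bar X(r)\}$. It may be the current state in a multistate model or the measurement from the latest visit. We also allow a richer Borel-valued summary $Z(r)$ of $\{r,\bar X(r)\}$ that determines $Y(r)$. The main case is $Z=Y$.

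We treat the arm $A=1$ and drop it from the notation. Write $E_1$ for expectation when $L$ has its marginal law and $(X,C)$ has its law given $A=1$ and $L$. Put $\pi(L)=P(A=1|L)$, $S(r|L)=P(T>r|A=1,L)$, $K(r|L)=P(C>r|A=1,L)$ and $G(r,y|L)=P\{Y(r)>y|T>r,A=1,L\}$. The argument $L$ is often suppressed. We assume throughout:
\begin{itemize}
\item[(A)] $C\cip X\,|\,A,L$; $K$ is continuous on $[0,\tau]$; and $\pi$, $S(\tau)$, $K(\tau)\ge\kappa$ for a constant $\kappa>0$.
\end{itemize}
The first part is the censoring assumption of MHPA, imposed on the whole record. Let $\Lambda=-\log K$, and let $dM_C(r)=I(T>r)\{dI(C\le r)-I(C\ge r)d\Lambda(r)\}$.

\subsection{The curves}
For $\theta=(t,y)$ in a set $\Theta\subset(0,\tau]\times[-\infty,\infty)$ define
$$
f_\theta=I\{T>t,Y(t)>y\},\qquad Q_\theta(L)=S(t|L)G(t,y|L),\qquad \eta(\theta)=E_1f_\theta=EQ_\theta(L).
$$
With no unmeasured confounding, $\eta(\theta)=P\{T^1>t,Y^1(t)>y\}$. The value $y=-\infty$ gives the survival probability, so $\eta$ determines every curve in the simplex display of MHPA. Their single-landmark data correspond to $\tau=t$, with nothing but survival recorded before $t$.

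\section{Debiased learning with intermediate scores}

The influence function of MHPA is $D_{L,\theta}=\varphi_\theta-\eta(\theta)$, where
\begin{equation}\label{eq:phi}
\varphi_\theta=Q_\theta+\frac A\pi\left\{\frac{I(C>t)f_\theta}{K(t)}+Q_\theta\int_0^t\frac{dM_C(r)}{S(r)K(r)}-Q_\theta\right\}.
\end{equation}
To compare it with alternatives, let $\cH$ be the Hilbert space of functions $g(r,X,L)$ with the inner product below and norm $\|\cdot\|$, and define the operator $J$:
$$
\langle g,h\rangle=E_1\int_0^\tau g(r)h(r)I(T>r)\frac{d\Lambda(r)}{\pi K(r)},\qquad
Jg=\frac A\pi\int_0^\tau g(r)\frac{dM_C(r)}{K(r)}.
$$
We reserve $\|\cdot\|_2$ for the norm of $L^2(P)$. Let $\Pi_L$, $\Pi_Z$ and $\Pi_*$ be the orthogonal projections in $\cH$ onto the functions of $(r,L)$, of $\{r,Z(r),L\}$ and of $\{r,\bar X(r),L\}$. They are conditional expectations among the patients alive at $r$. With $F_\theta(r)=f_\theta I(r\le t)$, and versions of its projections in $[0,1]$, put
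$$
D_{Z,\theta}=D_{L,\theta}+J(\Pi_Z-\Pi_L)F_\theta,\qquad D_{*,\theta}=D_{Z,\theta}+J(\Pi_*-\Pi_Z)F_\theta .
$$
Let $V_L$, $V_Z$ and $V_*$ be the variances of these three bounded functions of $O$. We omit $\theta$ when it is fixed. The function $D_*$ is the efficient influence function (Robins and Rotnitzky, 1992).

Fix indicators $e_1,e_2,\ldots$ of a countable class of sets of points $(r,z,l)$ that is closed under intersection, contains the whole space and generates its $\sigma$-field. Let $m_k(r,L)=E_1[e_k\{r,Z(r),L\}|T>r,L]$, so that $m_k=\Pi_Le_k$. For $Z=Y$ we take
\begin{equation}\label{eq:dict}
e_k=I\{r\le s_k,\,Y(r)>y_k,\,L\le l_k\},\qquad m_k=I(r\le s_k,\,L\le l_k)\,G(r,y_k|L),
\end{equation}
where $(s_k,y_k,l_k)$ runs through the points with rational or infinite coordinates. Define
$$
U=\bigl\{2^{-k}J(e_k-m_k)\bigr\}_{k\ge1}.
$$
This is a bounded random vector in the sequence space $\ell^2$, whose norm we write as $|\cdot|$.

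\begin{prop}\label{prop:geo}
The operator $J$ is an isometry from $\cH$ into $L^2(P)$, and
$$
V_L-V_Z=\|(\Pi_Z-\Pi_L)F\|^2,\qquad V_Z-V_*=\|(\Pi_*-\Pi_Z)F\|^2 .
$$
Moreover, $D_Z$ is the residual from projecting $D_L$ on the closed span of the coordinates of $U$.
\end{prop}

{\bf Remarks}
\begin{itemize}
\item[(i)] Variance identities of this kind are known; see Mukhin et al.\ (2026) and Du et al.\ (2026). Here $V_Z<V_L$ exactly when $Z(r)$ helps to predict $f_\theta$, beyond $L$, at times when censoring occurs. If $Z$ and survival status form a Markov process with respect to the record and $L$, then $V_Z=V_*$.
\item[(ii)] The function $D_Z$ involves transition probabilities, but by \eqref{eq:dict} the vector $U$ involves only $\pi$, $K$ and $G$. This suggests estimating the projection directly.
\end{itemize}

\section{Robust estimation and large sample results}

\subsection{Simultaneous inference}
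We cross-fit with a fixed number of folds of about equal size. Let $\pi_n,S_n,K_n,G_n$ and $m_{n,k}$ be fitted outside a given fold. For $Z=Y$, $m_{n,k}$ is obtained by inserting $G_n$ in \eqref{eq:dict}. Substitution gives $Q_{n,\theta}$, $J_n$, $\varphi_{n,\theta}$ and $U_n$. The fit $K_n$ may have jumps, with $d\Lambda_n(r)=-dK_n(r)/K_n(r-)$. Write $\hat\varphi_{\theta,i}$ and $\hat U_i$ for the cross-fitted values of subject $i$, and $\Pn$ for the sample mean. The estimator of MHPA is $\Pn\hat\varphi_\theta$.

Put $\bar U=\Pn\hat U$ and $\hat\Sigma=\Pn\hat U\hat U^\top$. For a ridge parameter $\lambda_n\in(0,1]$ we propose
\begin{equation}\label{eq:est}
\hat\eta(\theta)=\Pn\hat\varphi_\theta-\hat\beta_\theta^\top\bar U,\qquad
\hat\beta_\theta=(\hat\Sigma+\lambda_n)^{-1}\Pn\{(\hat U-\bar U)\hat\varphi_\theta\}.
\end{equation}
This is a weighted mean of the $\hat\varphi_{\theta,i}$. The weights sum to one and do not depend on $\theta$.

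The two relevant remainders, with expectations taken for fixed fits, are
\begin{align}
R_n(\theta)&=E\left[\frac{\pi_n-\pi}{\pi_n}(Q_{n,\theta}-Q_\theta)\right]
+E\left[\frac{\pi}{\pi_n}\int_0^t\left\{Q_\theta-Q_{n,\theta}\frac{S(r)}{S_n(r)}\right\}d\frac{K}{K_n}(r)\right],\label{eq:R}\\
R'_{n,k}&=E\left[\frac{\pi}{\pi_n}\int_0^\tau S(r)(m_{n,k}-m_k)(r)\,d\frac{K}{K_n}(r)\right].\label{eq:Rp}
\end{align}
The first is the remainder that the five conditions of MHPA are designed to control. The second is of the same type. We use the following conditions, for each fold.
\begin{itemize}
\item[(B1)] All fits take values in $[0,1]$; $S_n$ and $K_n$ are survival functions of positive variables; and $\pi_n$, $S_n(\tau)$, $K_n(\tau)\ge\kappa$.
\item[(B2)] For constants $c_1,c_2$ and all $x\in(0,1)$, each of the classes $\{f_\theta\}$ and $\{Q_{n,\theta}\}$ is covered by $c_1x^{-c_2}$ brackets of $L^2$-size $x$ under $E_1$.
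\item[(B3)] For a deterministic $a_n\to0$ with $a_n\ge n^{-1/2}$, the following are $O_p(a_n)$:
$$
\sup_\theta\|\varphi_{n,\theta}-\varphi_\theta\|_2,\quad (E|U_n-U|^2)^{1/2},\quad n^{1/2}\sup_\theta|R_n(\theta)|,\quad n^{1/2}\sup_k|R'_{n,k}|.
$$
\end{itemize}
With $\Sigma=EUU^\top$, define $D^\lambda_\theta=D_{L,\theta}-U^\top(\Sigma+\lambda)^{-1}E(UD_{L,\theta})$ for $\lambda>0$, and $D_\theta^0=D_{Z,\theta}$.

\begin{thm}\label{thm:main}
Assume {\rm (A)} and {\rm (B1)--(B3)}. Let $\lambda_n\to\lambda\ge0$ and $a_n/\lambda_n^2\to0$.
\begin{itemize}
\item[(a)] For each $\theta$, $\hat\eta(\theta)-\eta(\theta)=\Pn D^\lambda_\theta+o_p(n^{-1/2})$. The process $n^{1/2}(\hat\eta-\eta)$ converges weakly in $\ell^\infty(\Theta)$ to a tight centred Gaussian process $\mathbb G^\lambda$ with covariance $E(D^\lambda_\theta D^\lambda_{\theta'})$.
\item[(b)] If $\lambda=0$, the asymptotic variance is $V_Z$. For every $\lambda$ it lies in $[V_Z,V_L]$, and it is strictly below $V_L$ whenever $V_Z<V_L$.
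\item[(c)] Let $\xi_i$ be independent symmetric random signs. Given the data, the process
$$
n^{-1/2}\sum_i\xi_i\bigl(\hat\varphi_{\theta,i}-\Pn\hat\varphi_\theta-\hat\beta_\theta^\top\hat U_i\bigr)
$$
converges weakly in probability to $\mathbb G^\lambda$. If $\mathbb G^\lambda\not\equiv0$ and $\hat x$ is the conditional $p$-quantile of the supremum norm of this process, $0<p<1$, then the band $\hat\eta\pm n^{-1/2}\hat x$ has simultaneous coverage tending to $p$.
\end{itemize}
Furthermore, suppose that $K$ has a bounded hazard $\alpha$ and that $K_n$ has a hazard $\alpha_n$. Put
\begin{align*}
\delta_n&=\|\pi_n-\pi\|_2+\Bigl\{E\int_0^\tau(\alpha_n-\alpha)^2dr\Bigr\}^{1/2},\\
\varepsilon_n&=\sup_{r,y,k}\bigl\{\|(S_n-S)(r)\|_2+\|(G_n-G)(r,y)\|_2+\|(m_{n,k}-m_k)(r)\|_2\bigr\}.
\end{align*}
Under {\rm (A)} and {\rm (B1)}, condition {\rm (B3)} holds whenever $\delta_n+\varepsilon_n+n^{1/2}\delta_n\varepsilon_n=O_p(a_n)$.
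\end{thm}

{\bf Remarks}
\begin{itemize}
\item[(i)] For $Z=Y$, the errors of the $m_{n,k}$ are bounded by those of $G_n$. Condition (B3) then follows from consistency and $\delta_n\varepsilon_n=o_p(n^{-1/2})$, the standard sufficient condition for the theorem of MHPA to apply at every landmark. A fixed $\lambda>0$ requires no knowledge of $a_n$. The choice $\lambda_n=1/\log n$ attains $V_Z$ whenever $a_n$ decays polynomially. We measure the censoring error on the hazard scale because the Cauchy--Schwarz bound for the integrals involves a variation norm (Ying, 2023).
\item[(ii)] Condition (B2) is void for finite $\Theta$. For finitely many landmarks and all thresholds, which is the case raised by MHPA, it holds as soon as $G_n$ is monotone in $y$. It holds on the whole $(t,y)$ domain if, in addition, $Y$ is a right-continuous step process with a finite expected number of jumps and $G_n$ is uniformly Lipschitz in $t$ between finitely many fixed times.
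\item[(iii)] Under the same conditions for $A=0$, the two arms converge jointly. The correction in one arm vanishes in the other and has mean zero given $(A,L)$. Hence, for the treatment contrast, the two variance reductions add.
\end{itemize}

\subsection{The exact minimax risk}
When $V_*<V_Z$, classical theory suggests that \eqref{eq:est} can be improved. To examine this, we regard a fixed law $P$ satisfying (A) as a preliminary fit and let the data come from a nearby law $\tilde P$. Quantities without a tilde refer to $P$. Let $p(L)$ be the density of the law of $L$ under $\tilde P$ relative to $P$. Let $\ell(X,L)$ be the corresponding density of $X$ given $A=1$ and $L$.

Now let $\delta_n,\varepsilon_n,\gamma_n$ be deterministic. Define $\cP_n$ as the set of laws $\tilde P$ with $C\cip X\,|\,A,L$ such that
\begin{gather}
|p-1|\le\delta_n,\qquad|\tilde\pi-\pi|\le\delta_n\pi,\qquad|\tilde\alpha-\alpha|\le\delta_n\alpha,\label{eq:n1}\\
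\bigl\|E_1[(\ell-1)\,e\{Z(r),L\}I(T>r)\,|\,L]\bigr\|_2\le\varepsilon_n\quad\text{for all }r\le\tau\text{ and measurable }|e|\le1,\label{eq:n2}\\
\|\pi K\,\Pi_*(\ell-1)\|\le\gamma_n,\qquad|\ell-1|\le\gamma_n^{1/2}.\label{eq:n3}
\end{gather}
Thus $\delta_n$ is the accuracy of the weights and $\varepsilon_n$ that of the cross-sectional distributions. The number $\gamma_n$ is the accuracy of the dynamics. Indeed, $\ell_r=(\Pi_*\ell)(r)$ is the likelihood ratio of the record up to $r$, and the square of the first norm in \eqref{eq:n3} is the chi-squared error $E\{AI(C<T\wedge\tau)(\ell_C-1)^2\}$. We assume the following about $P$.
\begin{itemize}
\item[(C1)] The law of $L$ has no atoms, and $K$ has a bounded hazard $\alpha$.
\item[(C2)] In the arm $A=1$, death has an intensity, given $L$ and the past record, of at least $\kappa$ on $[0,\tau]$. Each path of $Z$ is constant between finitely many, possibly random, times.
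\end{itemize}
Condition (C2) allows scheduled visits, irregular visits and non-Markov multistate processes.

For a standard normal $N$, let
$$
\rho(c)=\inf_d\sup_{|\mu|\le c}E\{d(\mu+N)-\mu\}^2
$$
be the minimax risk for a bounded normal mean. It is continuous and increases from $\rho(0)=0$ to $\rho(\infty)=1$, with $0<\rho(c)\le c^2/(1+c^2)$ for $0<c<\infty$. For finite $c$ there is a finitely supported least favourable prior, and its posterior mean $d_c$ is minimax (Ghosh, 1964; Donoho et al., 1990).

\begin{thm}\label{thm:minimax}
Assume {\rm (A)}, {\rm (C1)} and {\rm (C2)}. Let $\delta_n,\varepsilon_n,\gamma_n\to0$, with $n^{1/2}\min(\delta_n,\varepsilon_n,\gamma_n)\to\infty$,
$$
n^{1/2}\delta_n\varepsilon_n\to0\qquad\text{and}\qquad n^{1/2}\delta_n\gamma_n\to c\in[0,\infty].
$$
\begin{itemize}
\item[(a)] For each $\theta$ with $0<\eta(\theta)<1$,
$$
\lim_{n\to\infty}\ \inf_{\check\eta}\ \sup_{\tilde P\in\cP_n}n\tilde E\{\check\eta-\tilde\eta(\theta)\}^2=V_*+\rho(c)\,(V_Z-V_*).
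$$
The infimum is over all estimators, which may depend on $P$ and on the three accuracies.
\item[(b)] With the nuisance functions of $P$ as fits, the maximal risk in {\rm (a)} tends to
\begin{center}
\begin{tabular}{ll}
$V_L$ & for the estimator of MHPA,\\
$V_*+c^2(V_Z-V_*)$ & for the efficient one-step estimator $\eta+\Pn D_*$,\\
$V_Z$ & for the estimator \eqref{eq:est}.
\end{tabular}
\end{center}
Here $\infty\cdot0=0$, and in \eqref{eq:est} we take $\lambda_n\to0$ with $(\delta_n+\gamma_n^{1/2}+n^{1/2}\delta_n\varepsilon_n)/\lambda_n^2\to0$.
\item[(c)] If $c=\infty$ and $\{f_\theta\}$ satisfies {\rm (B2)}, then for every estimator of the curves and every $x>0$,
$$
\liminf_{n\to\infty}\sup_{\tilde P\in\cP_n}\tilde P\Bigl\{n^{1/2}\sup_\theta|\check\eta(\theta)-\tilde\eta(\theta)|>x\Bigr\}\ge P\Bigl\{\sup_\theta|\mathbb G^0(\theta)|>x\Bigr\}.
$$
\end{itemize}
\end{thm}

{\bf Remarks}
\begin{itemize}
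\item[(i)] Suppose that $V_*<V_Z$. The semiparametric bound is then attainable if and only if $\delta_n\gamma_n=o(n^{-1/2})$. For example, take $\delta_n=\varepsilon_n=n^{-1/3}$ and $\gamma_n=n^{-1/10}$. The efficient one-step estimator then loses the root-$n$ rate, whereas \eqref{eq:est} is minimax, including the constant. By (c), no band of fixed half-width that is valid over $\cP_n$ can be asymptotically narrower than the band of Theorem~\ref{thm:main} with $\lambda=0$.
\item[(ii)] The condition on mortality cannot simply be dropped. Suppose nobody dies, and consider visits $t_1<t_2<t$, where $Y$ is the latest measurement and $Y(t)=Y(t_1)$ is independent of $Y(t_2)$ given $L$. Then $(\Pi_*-\Pi_Z)F=I(t_2<r<t)[I\{Y(t_1)>y\}-G(t_1,y)]$ is centred by $G$ alone, so $V_*$ is attainable for every $c$. When patients can die between visits, the survivors are a selected group and $G(t_1,\cdot)$ no longer centres the old score.
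\end{itemize}

\section{Numerical illustration}

The gain has a closed form in a simple case. Let $t=1$ and $\pi=1/2$, and let $L$ be uninformative. Death and censoring have constant rates $\mu$ and $\alpha$. The score is an independent, stationary and symmetric Markov chain on $\{0,1\}$ with autocorrelation $e^{-\nu|r-s|}$. Take $y=0$ and $Z=Y$. Then $Q=e^{-\mu}/2$, and the formulas in the proof of Proposition~\ref{prop:geo} give
$$
V_L=2\left\{Qe^\alpha-Q^2-Q^2\alpha\,\frac{e^{\alpha+\mu}-1}{\alpha+\mu}\right\},\qquad
V_L-V_Z=2Q^2\alpha\,\frac{e^{\alpha+\mu}-e^{-2\nu}}{\alpha+\mu+2\nu}.
$$
Table~\ref{tab} evaluates these asymptotic variances. As $\mu,\nu\to0$, the ratio $V_Z/V_L$ tends to $K(1)$, so the improvement is not bounded by any fixed factor.

\begin{table}[h]
\centering
\caption{\label{tab}Variance ratio $V_Z/V_L$ when $S(1)=0.8$.}
\begin{tabular}{lccc}
\toprule
 & $K(1)=0.7$ & $K(1)=0.5$ & $K(1)=0.3$\\
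\midrule
$e^{-\nu}=0.5$ & 0.87 & 0.76 & 0.64\\
$e^{-\nu}=0.8$ & 0.81 & 0.67 & 0.51\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}

The variance reduction requires intermediate scores. With a single measurement at the landmark, $V_L=V_Z=V_*$. Our results then add simultaneous inference in $y$ and exact minimaxity to the theorem of MHPA, but cannot lower its variance. With scheduled visits, $G(r,\cdot)$ must be fitted for the latest score among those alive at each $r$, and not only at the visits. To see that this is necessary, apply Theorem~\ref{thm:minimax} with $c=\infty$ and with $Y=Z$ set to zero between visits, which gives $V_Z=V_L$.

Our analysis does not cover dropout that depends on the current score, which some of the multistate methods cited above allow. The lower bound is proved for piecewise constant summaries, and its form for continuously varying markers remains open.

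\clearpage
\section*{Supplementary Material}

We write $\Gn=n^{1/2}(\Pn-P)$ and use $\lesssim$ for inequality up to a constant. Suprema are handled with outer probability where necessary.

\medskip
\noindent{\it Proof of Proposition \ref{prop:geo}}

Given $X$, $L$ and $A=1$, the process $I(C\le r)-\Lambda(C\wedge r)$ is a martingale with predictable variation $\Lambda(C\wedge r)$, and every $g\in\cH$ is deterministic. Hence $E(Jg|X,A,L)=0$ and $E(Jg\,Jh)=\langle g,h\rangle$. The product rule gives
\begin{equation}\label{eq:ibp}
\frac{dM_C(r)}{K(r)}=-I(T>r)\,d\left\{\frac{I(C>r)}{K(r)}\right\},
\end{equation}
and the same identity holds with $K_n,\Lambda_n$ in place of $K,\Lambda$. Since $fI(T>r)=f$ for $r\le t$, we get $(A/\pi)fI(C>t)/K(t)=(A/\pi)f-JF$. Also $\Pi_LF=I(r\le t)Q/S(r)$. Therefore
\begin{equation}\label{eq:rep}
D_j=Q-\eta+\frac A\pi(f-Q)-J(F-\Pi_jF),\qquad j\in\{L,Z,*\}.
\end{equation}
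The terms before $J$ are functions of $(X,A,L)$, so they are orthogonal to the range of $J$. Pythagoras' theorem gives the variance identities.

The $e_k$ span a dense subspace of $\Pi_Z\cH$. The closed span of the coordinates of $U$ is thus $J(\Pi_Z-\Pi_L)\cH$. It contains $D_L-D_Z$, and by \eqref{eq:rep} it is orthogonal to $D_Z$. \hfill$\square$

\medskip
\noindent{\it Proof of Theorem \ref{thm:main}}

\emph{Step 1: means.} The process $I(C>r)/K_n(r)$ has total variation at most $2/\kappa$. Its mean given $X$, $L$ and $A=1$ is $K(r)/K_n(r)$. By \eqref{eq:ibp}, $\varphi_{n,\theta}$ and $J_n(e_k-m_{n,k})$ are uniformly bounded, and for bounded $g$,
$$
EJ_ng=-E\left[\frac\pi{\pi_n}\int_0^\tau E_1\{g(r)I(T>r)|L\}\,d\frac K{K_n}(r)\right].
$$
Taking $g=e_k-m_{n,k}$ shows that the $k$th coordinate of $EU_n$ is $2^{-k}R'_{n,k}$. Taking $g=I(r\le t)Q_{n,\theta}/S_n(r)$, and using $K(t)/K_n(t)=1+\int_0^td(K/K_n)$, gives $E\varphi_{n,\theta}-\eta(\theta)=R_n(\theta)$.

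\emph{Step 2: the uncorrected estimator.} Consider a uniformly bounded family of functions that is pointwise monotone in a real parameter. It has $O(x^{-2})$ brackets of size $x$: group its members according to their means, in intervals of length of order $x^2$. Apart from $f_\theta$ and $Q_{n,\theta}$, every factor in the fitted version of \eqref{eq:phi} is monotone in $t$ or a difference of two such functions. Polynomial bracketing bounds are preserved by sums and products of bounded classes, and $\{Q_\theta\}$ inherits them from $\{f_\theta\}$ by conditioning. So $\{\varphi_\theta\}$ and $\{\varphi_{n,\theta}\}$ have polynomial bracketing numbers, with fixed constants. In particular $\{D_{L,\theta}\}$ is Donsker.

For a uniformly bounded class with $L^2$-norms below $x$ and bracketing entropy integral $\mathcal J(x)$, the expected supremum of $|\Gn|$ is $\lesssim\mathcal J(x)\{1+\mathcal J(x)/(x^2n^{1/2})\}$ (van der Vaart, 1998, Lemma 19.36). Apply this within each fold, given the fits, to $\{\varphi_{n,\theta}-\varphi_\theta\}$. Let $n\to\infty$ and then $x\to0$. With Step 1 and (B3) we obtain
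\begin{equation}\label{eq:os}
\sup_\theta\bigl|n^{1/2}\{\Pn\hat\varphi_\theta-\eta(\theta)\}-\Gn D_{L,\theta}\bigr|=o_p(1).
\end{equation}

\emph{Step 3: the correction.} Computing conditional means and variances within folds gives
$$
|n^{1/2}\bar U-\Gn U|=O_p(a_n),\qquad|\Gn U|=O_p(1),\qquad\|\hat\Sigma-\Sigma\|_{\rm HS}=O_p(a_n),
$$
where HS denotes the Hilbert--Schmidt norm. Apply the maximal inequality to each class $\{\varphi_{n,\theta}J_n(e_k-m_{n,k}):\theta\in\Theta\}$ and sum over $k$ with weights $2^{-k}$. Together with (B3) and $EU=0$, this gives
$$
\sup_\theta|\Delta_\theta|=O_p(a_n),\qquad\text{where }\Delta_\theta=\Pn\{(\hat U-\bar U)\hat\varphi_\theta\}-E(UD_{L,\theta}).
$$
Put $\beta_\theta=(\Sigma+\lambda_n)^{-1}E(UD_{L,\theta})$, so that $|\beta_\theta|\lesssim1/\lambda_n$. Then
\begin{equation}\label{eq:beta}
\hat\beta_\theta-\beta_\theta=(\hat\Sigma+\lambda_n)^{-1}\{\Delta_\theta-(\hat\Sigma-\Sigma)\beta_\theta\},
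\end{equation}
which is $O_p(a_n/\lambda_n^2)$ uniformly in $\theta$. Combining these bounds with \eqref{eq:os},
\begin{equation}\label{eq:lin}
\sup_\theta\bigl|n^{1/2}\{\hat\eta(\theta)-\eta(\theta)\}-\Gn D_\theta^{\lambda_n}\bigr|=o_p(1).
\end{equation}

\emph{Step 4: the limit.} The operator $\Gamma h=U^\top E(Uh)$ on $L^2(P)$ is compact, self-adjoint and nonnegative. Let $\nu_j>0$ be its nonzero eigenvalues and $\psi_j$ orthonormal eigenfunctions. The $\psi_j$ have the same closed span as the coordinates of $U$, and $\beta_\theta^\top U=\Gamma(\Gamma+\lambda_n)^{-1}D_{L,\theta}$. By Proposition~\ref{prop:geo}, for every $\lambda\ge0$ we have the orthogonal expansion
$$
D^\lambda_\theta=D_{Z,\theta}+\sum_j\frac{\lambda}{\nu_j+\lambda}E(D_{L,\theta}\psi_j)\,\psi_j .
$$
Replacing every factor $\lambda/(\nu_j+\lambda)<1$ by one gives $D_{L,\theta}$. This proves (b). It also shows that $D^{\lambda_n}_\theta\to D^\lambda_\theta$ in $L^2(P)$, which gives the pointwise expansion in (a) and convergence of the finite-dimensional distributions.

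For tightness, put $d(\theta,\theta')=\|D_{L,\theta}-D_{L,\theta'}\|_2$. By Step 2, $(\Theta,d)$ has polynomial covering numbers and $\Gn D_{L,\theta}$ is asymptotically $d$-equicontinuous. Let $h=(\beta_\theta-\beta_{\theta'})^\top U$. Then $\|h\|_2\le d(\theta,\theta')$, because $\Gamma(\Gamma+\lambda_n)^{-1}$ is a contraction, and $\|h\|_\infty\lesssim d(\theta,\theta')/\lambda_n$. Since $n^{1/2}\lambda_n\to\infty$, Bernstein's inequality bounds the subexponential Orlicz norm of $\Gn h$ by a multiple of
$$
\|h\|_2+n^{-1/2}\|h\|_\infty\lesssim d(\theta,\theta').
$$
Chaining (van der Vaart and Wellner, 1996, Theorem 2.2.4) now gives, for all $x,u\in(0,1)$ and uniformly in $n$,
$$
E\sup_{d(\theta,\theta')\le x}|\Gn(\beta_\theta-\beta_{\theta'})^\top U|\lesssim\int_0^u\log(2/v)\,dv+x\log(2/u).
$$
Thus $\Gn D_\theta^{\lambda_n}$ is asymptotically equicontinuous, and (a) follows from \eqref{eq:lin}.

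\emph{Step 5: the band.} Repeat the empirical process bounds of Steps 2 and 3 for the pairs $(\xi_i,O_i)$. Multiplication by $\xi$ preserves the norm and bracketing bounds and makes all means zero. The multiplier process therefore equals $\Gn(\xi D_\theta^{\lambda_n})+o_p(1)$ uniformly in $\theta$. By the argument of Step 4 it is asymptotically equicontinuous, and by Markov's inequality this also holds conditionally, in probability. At each $\theta$ it equals $\Gn(\xi D^\lambda_\theta)+o_p(1)$, so its conditional finite-dimensional laws converge by Lindeberg's theorem. This proves conditional weak convergence. The supremum norm of a nonzero tight centred Gaussian process has a continuous distribution function, so the coverage statement follows.

\emph{Step 6: the product rate.} We have $|d(K/K_n)|\le\kappa^{-1}|\alpha_n-\alpha|\,dr$ and
$$
|Q_\theta-Q_{n,\theta}S(r)/S_n(r)|\le|Q_{n,\theta}-Q_\theta|+\kappa^{-1}|(S_n-S)(r)|.
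$$
By the Cauchy--Schwarz inequality, \eqref{eq:R} and \eqref{eq:Rp} are $\lesssim\delta_n\varepsilon_n$. For uniformly bounded $g_n$ and $g$, write $J_ng_n-Jg=(J_n-J)g_n+J(g_n-g)$. The first term is pointwise $\lesssim|\pi_n-\pi|+\int_0^\tau|\alpha_n-\alpha|dr$. The second has $L^2$-norm $\|g_n-g\|$, which is $\lesssim\varepsilon_n$ for the integrands of Step 1 because $\alpha$ is bounded. The remaining terms of \eqref{eq:phi} are Lipschitz in $\{\pi,K(t),Q_\theta\}$. So the first two quantities in (B3) are $\lesssim\delta_n+\varepsilon_n$. \hfill$\square$

\medskip
\noindent{\it Proof of Remark (ii) after Theorem \ref{thm:main}}

For finitely many landmarks, use the bound for monotone families in Step 2. For the whole domain, let $N(t)$ count the jumps of $Y$ and death up to $t$. Choose $O(x^{-2})$ times $t_i$, including $0$ and $\tau$, with $E_1\{N(t_{i+1}-)-N(t_i)\}\le x^2$. For each $i$, outside one event of probability at most $x^2$, we have $f_{(t,y)}=f_{(t_i,y)}$ for all $y$ and all $t\in[t_i,t_{i+1})$. Monotonicity in $y$ then gives $O(x^{-4})$ brackets. For $G_n$, use a time grid of mesh $x$ and monotonicity in $y$. Finally multiply by the monotone family $S_n(t)$. \hfill$\square$

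\medskip
\noindent{\it Three lemmas for Theorem \ref{thm:minimax}}

We work under the assumptions of that theorem. Let $\mathcal A$ be the linear span of the variables $e\{Z(r),L\}I(T>r)$, with $r\in[0,\tau]$ and $e$ bounded. Define
$$
\cB=\{\text{bounded }b(X,L):\ E_1(ba)=0\text{ for all }a\in\mathcal A\}.
$$
These are the perturbations of the law of $X$ that leave every cross-sectional distribution unchanged. Taking $r=0$ gives $E_1(b|L)=0$. We regard $b$ as an element of $\cH$ that is constant in time. By Fubini's theorem, $\Pi_Zb=0$.

\begin{lem}\label{lem:death}
The space $\Pi_*\cB$ is dense in $(\Pi_*-\Pi_Z)\cH$.
\end{lem}

\begin{proof}
Let $g\in(\Pi_*-\Pi_Z)\cH$ be orthogonal to $\Pi_*\cB$. We show that $g=0$. Put
$$
\Psi(s)=\int_0^sg(r)I(T>r)\frac{\alpha(r)}{\pi K(r)}\,dr .
$$
Then $E_1\{b\Psi(\tau)\}=\langle g,b\rangle=0$ for all $b\in\cB$. Since $\cB$ is the annihilator in $L^\infty$ of $\mathcal A\subset L^1$, the Hahn--Banach theorem shows that $\Psi(\tau)$ is the $L^1$-limit of finite sums $\sum_ie_{mi}\{Z(r_{mi}),L\}I(T>r_{mi})$ as $m\to\infty$. Define the partial sums
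$$
\Phi_m(s)=\sum_{i:\,r_{mi}<s}e_{mi}\{Z(r_{mi}),L\}I(T>r_{mi}).
$$
On $\{T\le\tau\}$, the $m$th sum equals $\Phi_m(T)$ and $\Psi(\tau)=\Psi(T)$. Both $\Phi_m$ and $\Psi$ are adapted and left-continuous, hence predictable. The lower bound on the death intensity gives
$$
\kappa E_1\int_0^\tau|\Phi_m(s)-\Psi(s)|I(T>s)\,ds\le E_1\bigl\{|\Phi_m(T)-\Psi(T)|I(T\le\tau)\bigr\}\to0 .
$$
Pass to a subsequence that converges almost everywhere. By Fubini's theorem there is a countable dense set $\mathcal D\subset(0,\tau)$ such that, almost surely, $\Phi_m(s)\to\Psi(s)$ for all $s\in\mathcal D$ with $s<T$.

For $s<s'$ in $\mathcal D$ put $\chi_{s,s'}(z,l)=\limsup_m\sum_{i:\,s\le r_{mi}<s'}e_{mi}(z,l)$. Almost surely, whenever $s'<T$ and $Z$ is constant on $[s,s']$,
$$
\Psi(s')-\Psi(s)=\chi_{s,s'}\{Z(r),L\}\qquad\text{for all }r\in[s,s'].
$$
Let $s_j(r)\le r<s_j'(r)$ be the neighbours of $r\in(0,\tau)$ among the first $j$ points of $\mathcal D$; they exist for large $j$. Define the jointly measurable function
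$$
\chi(r,z,l)=\limsup_j\frac{\chi_{s_j(r),s_j'(r)}(z,l)}{s_j'(r)-s_j(r)} .
$$
For almost every path and almost every $r<T\wedge\tau$, the process $Z$ is constant near $r$ and $\Psi'(r)=g(r)\alpha(r)/\{\pi K(r)\}$. At such points $\Psi'(r)=\chi\{r,Z(r),L\}$. Hence $g\in\Pi_Z\cH$, and so $g=\Pi_Zg=0$.
\end{proof}

Put $\zeta=I(C\le\tau)-\Lambda(C\wedge\tau)$. Let $\mathcal S$ be the linear space of functions
\begin{equation}\label{eq:score}
h=s_0(L)+A\,E\{s(X,L)+\zeta b(X,L)\,|\,O\},
\end{equation}
where $s_0$ and $s$ are bounded, $Es_0=0$, $E_1(s|L)=0$ and $b\in\cB$. The terms $s_0$ and $s$ are ordinary scores. The term $\zeta b$ is not a score of the model, since it makes censoring depend on the record. We call $\|\pi K\Pi_*b\|$ the cost of the representation \eqref{eq:score}.

\begin{lem}\label{lem:scores}
The following hold, with limits taken in $L^2(P)$.
\begin{itemize}
\item[(i)] $D_{*,\theta}$ is a limit of elements of $\mathcal S$ with $b=0$.
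\item[(ii)] If $g\in(\Pi_*-\Pi_Z)\cH$ and $\|g\|=1$, then $Jg$ is a limit of elements of $\mathcal S$ of cost one.
\item[(iii)] For $h$ as in \eqref{eq:score}, $E(D_{Z,\theta}h)=E_1\{(s_0+s)f_\theta\}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\mathcal O$ consist of the square-integrable $\psi(O)$ with $\psi=A\psi$ and $E(\psi|A,L)=0$. Let $\mathcal T\subset\mathcal O$ be the closure of the functions $AE(s|O)$. We first verify the classical decomposition
\begin{equation}\label{eq:dec}
\mathcal O=\mathcal T\oplus J\Pi_*\cH .
\end{equation}
The two spaces are orthogonal because $E(Jg|X,A,L)=0$. Let $\psi\in\mathcal O$ be orthogonal to $\mathcal T$. Then $E_1(\psi|X,L)$ is a function of $L$, and hence zero. Let $u(r)$, a function of $\{r,\bar X(r),L\}$, be the value of $\psi$ for a treated patient censored at $r$. Since $E_1(\psi|X,L)=0$, the value for an uncensored treated patient is $-K(T\wedge\tau)^{-1}\int_0^{T\wedge\tau}uK\,d\Lambda$. Put $v(r)=u(r)+K(r)^{-1}\int_0^ruK\,d\Lambda$. Then $v\in\Pi_*\cH$ by (A) and the Cauchy--Schwarz inequality, and $\int_0^rv\,d\Lambda=K(r)^{-1}\int_0^ruK\,d\Lambda$. For both censored and uncensored patients it follows that $\psi=A\int_0^\tau v\,dM_C=J(\pi Kv)$. This proves \eqref{eq:dec}.

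By \eqref{eq:rep}, $D_*-(Q-\eta)$ lies in $\mathcal O$ and is orthogonal to $J\Pi_*\cH$. It therefore lies in $\mathcal T$, which gives (i).

The martingale covariance formula, applied given $X$, $L$ and $A=1$, yields
\begin{equation}\label{eq:cov}
E(A\zeta b\,Jg)=E_1\left\{b\int_0^\tau g(r)I(T>r)\,d\Lambda(r)\right\}=\langle\pi Kb,g\rangle,\qquad g\in\cH .
\end{equation}
Hence the second component of $AE(\zeta b|O)\in\mathcal O$ in \eqref{eq:dec} is $J(\pi K\Pi_*b)$. The first component can be cancelled to any accuracy by the choice of $s$. Multiplication by $\pi K$ is bounded, has a bounded inverse and commutes with the projections. By Lemma~\ref{lem:death} we can thus choose $b$ with $\pi K\Pi_*b$ of norm one and arbitrarily close to the $g$ in (ii). This gives (ii).

By \eqref{eq:rep}, $E(D_Zs_0)=E_1(s_0f)$ and $E(D_ZAs)=E_1(sf)$. Since $E_1(\zeta|X,L)=0$, equations \eqref{eq:rep} and \eqref{eq:cov} give
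$$
E(D_ZA\zeta b)=-\langle\pi Kb,F-\Pi_ZF\rangle=-E_1\{bf\Lambda(t)\}=0 .
$$
Here we used $\Pi_Zb=0$ and $f\Lambda(t)\in\mathcal A$. This gives (iii).
\end{proof}

\begin{lem}\label{lem:mix}
Let $h$ be as in \eqref{eq:score}, with $b=0$ or with cost less than $c$. For large $n$ there is a finite family of laws $\tilde P_\omega\in\cP_n$ with the following properties.
\begin{itemize}
\item[(i)] All members have the same parameter, $\tilde\eta(\theta)=\eta(\theta)+n^{-1/2}E(D_{Z,\theta}h)+O(n^{-1})$.
\item[(ii)] Their average $P_{n,h}$, as a law of $O$, has $P$-density $1+n^{-1/2}h+O(n^{-1})$, uniformly in $O$.
\item[(iii)] The average of the product laws $\tilde P_\omega^n$ is within $O(n^{-1})$ of $P_{n,h}^n$ in total variation.
\end{itemize}
\end{lem}

\begin{proof}
By (C1), split the covariate space into $n^3$ cells of equal probability. Let $\omega(L)$ range over the functions with values $\pm1$ that are constant on cells. Put $\delta'=\delta_n/\{1+\delta_n\log(1/\kappa)\}$. Leave $\pi$ and the arm $A=0$ unchanged, and set
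$$
p=1+\frac{s_0}{n^{1/2}},\qquad\ell=1+\frac{s}{n^{1/2}}+\frac{\omega b}{n^{1/2}\delta'} .
$$
Given $A=1$ and $L$, let $C$ be independent of $X$, with density $1+\omega\delta'\zeta$ relative to its law under $P$.

Then $\tilde K=K(1-\omega\delta'\Lambda)$ and $\tilde\alpha=\alpha\{1+\omega\delta'/(1-\omega\delta'\Lambda)\}$. Since $\Lambda\le\log(1/\kappa)$, condition \eqref{eq:n1} holds for large $n$. Since $b\in\cB$, the left side of \eqref{eq:n2} is $O(n^{-1/2})=o(\varepsilon_n)$. The first norm in \eqref{eq:n3} is at most
$$
O(n^{-1/2})+\gamma_n\frac{\|\pi K\Pi_*b\|}{n^{1/2}\delta'\gamma_n},
$$
which is eventually below $\gamma_n$, and $|\ell-1|=O(\gamma_n)$. So $\tilde P_\omega\in\cP_n$.

The term in $b$ does not contribute to $\tilde\eta(\theta)=E_1(p\ell f_\theta)$, so (i) follows from Lemma~\ref{lem:scores}(iii). Averaging $\ell(1+\omega\delta'\zeta)$ over the sign gives exactly $1+n^{-1/2}(s+\zeta b)$. Hence $P_{n,h}$ has density $p\{1+n^{-1/2}AE(s+\zeta b|O)\}$, which is (ii). When $L_1,\ldots,L_n$ lie in different cells, their signs are independent and the two densities in (iii) coincide. The complementary event has probability $O(n^2/n^3)$ under both laws.
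\end{proof}

\noindent{\it Proof of Theorem \ref{thm:minimax}}

Fix $\theta$ and put $W=D_*-D_Z=J(\Pi_*-\Pi_Z)F$ and $\sigma^2=EW^2=V_Z-V_*$. By \eqref{eq:rep}, $E(D_*W)=0$. Therefore $E(D_ZD_*)=V_*$ and $E(D_ZW)=-\sigma^2$.

\emph{Step 1: biases.} All bounds in Steps 1--3 are uniform over $\cP_n$. Apply \eqref{eq:R} with $\tilde P$ as the truth and $P$ as the fit. By \eqref{eq:n1} and \eqref{eq:n2}, $\tilde E\varphi-\tilde\eta=O(\delta_n\varepsilon_n)$. Next, let $g\in\Pi_*\cH$ satisfy $|g|\le1$ and $\Pi_Lg=0$. Integrating out $C$ gives
$$
\tilde EJg=\langle\pi K\ell,qg\rangle=\langle\pi K(\ell-1),qg\rangle,\qquad
q(r,L)=p\,\frac{\tilde\pi\tilde K}{\pi K}\,\frac{\tilde\alpha-\alpha}{\alpha},
$$
where $0/0=0$ and $|q|\le\delta_n\{1+O(\delta_n)\}$. If $g$ is a function of $\{r,Z(r),L\}$, then \eqref{eq:n2}, applied at each $r$, shows that $\tilde EJg=O(\delta_n\varepsilon_n)$. For $g=(\Pi_*-\Pi_Z)F$ we may replace $\ell-1$ by $\Pi_*(\ell-1)$ and use \eqref{eq:n3}. Thus
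\begin{equation}\label{eq:bias}
\eta+\tilde ED_Z-\tilde\eta=O(\delta_n\varepsilon_n),\qquad|\tilde EU|=O(\delta_n\varepsilon_n),\qquad|\tilde EW|\le\sigma\delta_n\gamma_n\{1+o(1)\}.
\end{equation}
On $\{A=0\}$ all functions considered here depend only on $L$. The relevant likelihood ratio is therefore $1+O(\delta_n+\gamma_n^{1/2})$, so the covariances of $D_L,D_Z,D_*$ and $W$ under $\tilde P$ converge to those under $P$. It follows that the risks of $\Pn\varphi$ and $\eta+\Pn D_Z$ tend to $V_L$ and $V_Z$. The risk of $\eta+\Pn D_*$ is
\begin{equation}\label{eq:effrisk}
V_*+\{n^{1/2}\tilde EW+o(1)\}^2+o(1).
\end{equation}

\emph{Step 2: the upper bound in (a).} If $c=\infty$ or $\sigma=0$, use $\eta+\Pn D_Z$. Otherwise take
$$
\check\eta=\eta+\Pn D_*-n^{-1/2}\sigma\,d_c(n^{1/2}\Pn W/\sigma).
$$
Consider any sequence of laws in $\cP_n$. By \eqref{eq:bias}, every subsequence has a further subsequence along which $n^{1/2}\tilde EW/\sigma\to\mu\in[-c,c]$. The function $d_c$ is bounded and continuous. By the central limit theorem, $n^{1/2}(\check\eta-\tilde\eta)$ converges in law along it to
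$$
V_*^{1/2}N_1+\sigma\{\mu-d_c(\mu+N_2)\},
$$
with $N_1,N_2$ independent standard normal. Fourth moments are bounded, so the risk converges as well. Its limit is at most $V_*+\sigma^2\rho(c)$.

\emph{Step 3: the estimator \eqref{eq:est}.} Now $\hat\varphi=\varphi$ and $\hat U=U$. With $\beta$ as in \eqref{eq:beta},
$$
\hat\eta=\eta+\Pn D_Z+\Pn(D^{\lambda_n}-D_Z)-(\hat\beta-\beta)^\top\bar U.
$$
Put $a_n=\delta_n+\gamma_n^{1/2}+n^{1/2}\delta_n\varepsilon_n$. A centred mean of bounded independent Hilbert-space variables is $O(n^{-1/2})$ in $L^4$. Hence, in $L^4(\tilde P)$, $|\Delta_\theta|$ and $\|\hat\Sigma-\Sigma\|_{\rm HS}$ are $O(a_n)$ and $n^{1/2}|\bar U|$ is $O(1)$. By \eqref{eq:beta}, the last term of the display is $O(n^{-1/2}a_n/\lambda_n^2)$ in $L^2(\tilde P)$. The function $D^{\lambda_n}-D_Z=-\beta^\top U-J(\Pi_Z-\Pi_L)F$ has $\tilde P$-mean $O(\delta_n\varepsilon_n/\lambda_n)=o(n^{-1/2})$. Its second moment is $\lesssim\|D^{\lambda_n}-D_Z\|_2^2\to0$. So the risk of $\hat\eta$ tends to $V_Z$.

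\emph{Step 4: the lower bound in (a).} Suppose that $c>0$ and $\sigma>0$; otherwise omit the second coordinate below. Fix finite $M>0$ and $0<c'<c$. By Lemma~\ref{lem:scores}, choose $h_1\in\mathcal S$ with $b=0$ close to $D_*/V_*^{1/2}$, and $h_2\in\mathcal S$ of cost one close to $W/\sigma$. Give $(x_1,x_2)$ the product of the least favourable priors on $[-M,M]$ and $[-c',c']$. This prior has finite support, and Lemma~\ref{lem:mix} applies to each $h=x_1h_1+x_2h_2$.

Truncating $n^{1/2}(\check\eta-\eta)$ to a fixed interval that contains all the local parameter values does not increase the loss at these laws, and it makes the loss bounded. By Lemma~\ref{lem:mix}(i) and (iii), the minimax risk is therefore at least the Bayes risk for estimating $E(D_Zh)$ from $P_{n,h}^n$, minus $o(1)$. By Lemma~\ref{lem:mix}(ii),
\begin{equation}\label{eq:lan}
\log\frac{dP_{n,h}^n}{dP^n}=\Gn h-\tfrac12Eh^2+o_p(1).
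\end{equation}
The likelihood ratios thus converge jointly in law, and they are bounded in $L^2(P^n)$. For a finite prior, the Bayes risk is the $P^n$-expectation of a continuous function of these ratios with at most linear growth. It therefore converges to the Bayes risk in the Gaussian shift experiment with information matrix $\{E(h_ih_j)\}$ and target $x_1E(D_Zh_1)+x_2E(D_Zh_2)$.

The latter risk is continuous in the matrix and in the two coefficients. Let $h_1\to D_*/V_*^{1/2}$ and $h_2\to W/\sigma$. The matrix tends to the identity and the target to $V_*^{1/2}x_1-\sigma x_2$. In this limit $x_1$ and $x_2$ are independent a posteriori, so the Bayes risk is $V_*\rho(M)+\sigma^2\rho(c')$. Letting $M\to\infty$ and $c'\uparrow c$ completes (a).

For $h=c'h_2$, Lemma~\ref{lem:mix}(ii) shows that the average of $n^{1/2}\tilde E_\omega W$ over $\omega$ tends to $c'E(Wh_2)$. This is arbitrarily close to $c'\sigma$. With \eqref{eq:bias} and \eqref{eq:effrisk}, the maximal risk of $\eta+\Pn D_*$ tends to $V_*+c^2\sigma^2$. This completes (b).

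\emph{Step 5: part (c).} When $c=\infty$, Lemma~\ref{lem:mix} and \eqref{eq:lan} apply to every $h\in\mathcal S$, with one representation fixed for each $h$. By Lemma~\ref{lem:scores}, every $D_{Z,\theta}$ lies in the closure of $\mathcal S$.

We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Suppose that \eqref{eq:lan} holds on a linear space, and that a vector parameter has local derivative $h\mapsto E(Dh)$, with the coordinates of $D$ in the closure of that space. Then, for any estimators and any subconvex loss, the supremum over finite sets of $h$ of the lower limit of the maximal risk is at least the expected loss of a $N(0,\var D)$ vector.

Apply this to $D=(D_{Z,\theta})_{\theta\in\Theta_0}$, for a finite $\Theta_0\subset\Theta$, and to the loss $I(\|\cdot\|_\infty>x)$. The loss is bounded, so Lemma~\ref{lem:mix}(iii) transfers the bound to $\cP_n$. The left side of (c) is therefore at least $P\{\max_{\Theta_0}|\mathbb G^0|>x\}$. Let $\Theta_0$ increase to a countable $d$-dense subset of $\Theta$. Since $\mathbb G^0$ has $d$-continuous paths, (c) follows. \hfill$\square$

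\end{document}
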